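# Least Squares Monte Carlo with a Maximum Constraint: PPAD-Complete Fixed Points at Every Rational Discount Factor

Claude

*Autonomous unpublished manuscript*

Carmona and Hinz adapt least squares Monte Carlo to convex control by regressing on a cone of positive convex functions, under the constraint that the maximum of the fit not exceed that of the function being fitted. Brouwer's theorem then provides a solution of the approximate optimality equation. We determine when this existence result can be made algorithmic, for a non-adaptive dictionary and a closed sample path shared by all actions. Fix a rational discount factor in $(0,1)$ and the transition rule of the finite controlled component. Solving the equation to an accuracy specified in binary takes polynomial time if no two values of that component communicate, and is PPAD-complete otherwise. Hardness thus occurs with two values and a single action, where the scheme without the constraint is a contraction. If the transition rule is part of the input, hardness persists at a fixed accuracy. We also show that convergence of the value iteration is undecidable, and give a scalar example with two features in which it almost surely fails for all large samples.

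**Index Terms**

Markov decision processes, Least squares Monte Carlo, Fixed points, Computational complexity

## I. INTRODUCTION

Approximate dynamic programming replaces the conditional expectation in Bellman's equation by a regression. Since regression need not be nonexpansive in the supremum norm, the resulting equation may have no solution, and iterating it may not find one that exists.

The classical positive results use a Hilbert norm. When an uncontrolled process is sampled from its invariant law, the projected Bellman operator is a contraction for policy evaluation and for optimal stopping, as shown by Tsitsiklis and Van Roy [15], [16]. The argument extends to projections on convex sets [1]. For general control problems, de Farias and Van Roy [3] showed that fixed points can fail to exist, and obtained them for a modified scheme from Brouwer's theorem. Recent sufficient conditions for existence and convergence are given in [11]. Hardness results are known for other questions, such as minimizing the Bellman residual [14] and learning with linear features in exponentially large models [8].

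Carmona and Hinz [2] treat systems made of a finite controlled component, such as a storage level, and a random environment in which the value function is convex. They project on a cone of positive convex features and constrain the maximum of the fit. Their Theorem 3 states that the resulting optimality equation always has a solution. They point out that convergence of the value iteration does not follow from their argument, and report that it was stable in all their experiments.

We show that this theorem cannot be strengthened to a convergence theorem. Unless every problem in PPAD is solvable in polynomial time, it cannot be strengthened to a general polynomial-time algorithm either. Here PPAD is the class of search problems for which finding a Nash equilibrium of a two-player game is complete. For closed sample paths, we classify all transition rules of the controlled component. Rules such as stopping and multiple exercise, in which a level once left is never revisited, are tractable. Every other rule, including the three-level storage rule of [2], is PPAD-complete at every rational discount factor when the accuracy is specified in binary.

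The difficulty comes from the maximum constraint, and is present even when there is only one action. The constraint passes a single number from one regression to the next. A regression on a cone can evaluate an arbitrary piecewise linear circuit, and two communicating levels provide the two numbers needed for a planar Brouwer problem.

Several ingredients come from earlier work. We reduce from the fixed point problems of Mehta [12] and of Deligkas, Fearnley, Hollender and Melissourgos [4]. Our penalty for a circuit gate, with its geometrically decreasing weights, is adapted from the nonconvex quadratic programs of Fearnley, Goldberg, Hollender and Savani [6]. Here it must be a positive definite regression criterion. That one-parameter convex quadratic programs can have exponentially complicated solution paths is shown in [7], and the simulation of machines by planar piecewise affine maps goes back to [9].

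Section II recalls the scheme, and Section III contains the upper bounds. Section IV constructs the hard problems. Section V applies the construction to fixed accuracy and to the value iteration. Section VI gives a small example with a random sample.

## II. THE CONSTRAINED LEAST-SQUARES SCHEME

Let $P$ be a finite set of *levels*, $A$ a finite set of actions, and $\alpha:P\times A\to P$ a transition rule. Two levels *communicate* if each can be reached from the other by a sequence of actions. The discount factor is $\gamma\in(0,1)$.

The environment is uncontrolled, and all actions use the same sample $(z_t,z_{t+1})_{t=1}^n$. We take this sample to be a *closed path*, meaning that $z_{n+1}=z_1$. Any simulated path can be closed by adding one pair. We identify the sample points with the index set $\Xi=\mathbb Z/n\mathbb Z$ and denote the successor of $z$ by $z^+$. For $f:\Xi\to\mathbb R$, put
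$$
\langle f\rangle=\frac1n\sum_z f(z),\qquad \|f\|^2=\langle f^2\rangle,\qquad (\tau f)(z)=f(z^+).
$$
Thus $\tau$ is an isometry.

As in Theorem 3 of [2], the rewards $R(p,z,a)$ are nonnegative, and the features $\psi_k$ are strictly positive and linearly independent on $\Xi$. Let $\mathcal K$ be the cone of their nonnegative combinations. For $b\ge0$, let $\Pi_b$ be the nearest point projection on
$$
\mathcal K_b=\{g\in\mathcal K:\ \max g\le b\}.
$$
The approximate transition defined by equations (22) and (23) of [2] is
$$
\mathcal TV=\Pi_{\max V}\,\tau V,\qquad V\ge0. \tag{1}
$$
For continuation values $C=(C_p)\in\mathcal K^P$, set
$$
(BC)_p=\max_{a\in A}\big(R(p,\cdot,a)+\gamma C_{\alpha(p,a)}\big),\qquad (\Phi C)_p=\mathcal T(BC)_p. \tag{2}
$$
The solutions of the optimality equation (24) of [2] are exactly the functions $BC$ with $C=\Phi C$. Value iteration from zero corresponds to the sequence $\Phi^i(0)$.

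An *$\varepsilon$-solution* is a $C\in\mathcal K^P$ with $\|\Phi C-C\|_\infty\le\varepsilon$. For fixed $\alpha$ and rational $\gamma$, we consider the following problem.

> $\mathrm{FIX}(\alpha,\gamma)$: given rational tables of the features and rewards on $\Xi$, and a rational $\varepsilon>0$, all written in binary, find rational coefficients of an $\varepsilon$-solution.

**Remark.** Suppose the maximum constraint is dropped. Projections are nonexpansive, and
$$
\|(BC)_p-(BC')_p\|^2\le\gamma^2\sum_a\|C_{\alpha(p,a)}-C'_{\alpha(p,a)}\|^2 .
$$
The iteration therefore has Lipschitz constant at most $\gamma\sqrt{|A|}$ in the norm $\max_p\|C_p\|$. It converges geometrically when $\gamma<|A|^{-1/2}$, and in particular for every $\gamma$ when there is one action.

**Remark.** Every such table comes from a convex control problem in the plane, with no sampling error. Let the environment rotate by the angle $2\pi/n$ at each step, and let $z_1,\dots,z_n$ be an orbit on the unit circle. These linear dynamics preserve convexity. For large $\Lambda$, any $f:\Xi\to\mathbb R$ is the restriction of the convex function
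$$
z\mapsto\max\Big\{\min_\Xi f,\ \max_t\big(f(z_t)-\Lambda(1-z\cdot z_t)\big)\Big\},
$$
which is positive, or nonnegative, when $f$ is. The instances below thus have convex features and satisfy hypotheses H1 and H2 of [2].

## III. COMPUTATION BY FIXED POINT ARGUMENTS

**Theorem 1.** *Let $\gamma\in(0,1)$ be rational. The problem $\mathrm{FIX}(\alpha,\gamma)$ belongs to PPAD. If no two distinct levels communicate, it is solvable in polynomial time. Both statements remain true when $\alpha$ is part of the input.*

We first control the dependence of the projection on the constraint.

**Lemma 1.** *For $b,b'\ge0$ and functions $F,F'$ on $\Xi$,*
$$
\|\Pi_bF-\Pi_{b'}F'\|\le\|F-F'\|+\sqrt{\|F\|\,|b-b'|}.
$$

*Proof:* Since projections are nonexpansive, it suffices to treat $F=F'$ and $b<b'$. Put $g=\Pi_bF$, $g'=\Pi_{b'}F$ and $\tilde g=(b/b')g'$. Then $g\in\mathcal K_{b'}$, $\tilde g\in\mathcal K_b$ and $\|g'-\tilde g\|\le b'-b$. Also $\|F-g\|\le\|F\|$, because $0\in\mathcal K_b$. The variational inequalities for the two projections give
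$$
\langle(F-g')(g-g')\rangle\le0,\qquad
\langle(F-g)(g'-g)\rangle\le\langle(F-g)(g'-\tilde g)\rangle\le\|F\|(b'-b).
$$
Adding them yields $\|g-g'\|^2\le\|F\|(b'-b)$. □

Let $\bar R$ be an upper bound for the rewards, and put $\bar V=(\bar R+1)/(1-\gamma)$. Since $\max\Phi C\le\bar R+\gamma\max C$, the set $\mathcal K_{\bar V}^P$ is invariant under $\Phi$ and contains every $1$-solution. On this set, Lemma 1 gives
$$
\|\Phi C-\Phi C'\|_\infty\le2\sqrt{n\bar V\,\|C-C'\|_\infty}. \tag{3}
$$

*Proof of Theorem 1:* Etessami and Yannakakis [5] show that finding a point of residual at most $\varepsilon$ is in PPAD for self-maps of rational polytopes which are computable in polynomial time and polynomially continuous. The latter means that polynomially many bits of accuracy in the argument guarantee a prescribed number of bits in the value.

In terms of coefficients, $\mathcal K_{\bar V}^P$ is a rational polytope. By linear independence, passing between coefficients and function values costs polynomially many bits of accuracy. The map $\Phi$ is evaluated by convex quadratic programming, which takes polynomial time [10], and it is polynomially continuous by (3). This proves membership in PPAD.

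Suppose now that no two distinct levels communicate. Order them so that every action either keeps the level or leads to an earlier one. Assume that $C_q\in\mathcal K_{\bar V}$ has been chosen for all levels earlier than $p$, and write $B_pg$ for $(BC)_p$ with $C_p=g$.

We have $|B_pg-B_pg'|\le\gamma|g-g'|$ pointwise. Hence for each $b\in[0,\bar V]$, the map $g\mapsto\Pi_b\tau B_pg$ is a $\gamma$-contraction of $\mathcal K_{\bar V}$. Its fixed point $g_b$ can be approximated in polynomial time by iteration. Coefficients are rounded down at each step, which preserves feasibility because the features are positive. Lemma 1 gives
$$
\|g_b-g_{b'}\|\le(1-\gamma)^{-1}\sqrt{\bar V|b-b'|}.
$$
Thus $h(b)=\max B_pg_b-b$ is Hölder continuous of order $1/2$, with a constant of polynomial bit size, and $h(0)\ge0\ge h(\bar V)$.

Apply bisection, evaluating $h$ to within $\xi$ and stopping when the computed value has modulus at most $2\xi$. Until then all computed signs are correct, so the current interval contains a zero of $h$. The procedure therefore stops after a number of steps polynomial in the input size and $\log(1/\xi)$. At that point $|h(b)|\le3\xi$, and Lemma 1 gives
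$$
\|\mathcal TB_pg_b-g_b\|\le\sqrt{3\bar V\xi}.
$$
By (3), polynomial precision in $\xi$ and $g_b$ yields a $C_p$ with residual at most $\varepsilon$. Later choices do not affect this residual. □

## IV. CONSTRUCTION OF HARD PROBLEMS

**Theorem 2.** *Let $\gamma\in(0,1)$ be rational, and suppose that two distinct levels communicate under $\alpha$. Then $\mathrm{FIX}(\alpha,\gamma)$ is PPAD-complete.*

The proof rests on three lemmas. The first represents a circuit by a positive definite quadratic form. The second shows that, on a suitable sample, the operator (1) acts as a shift register with prescribed feedback. The third disposes of unwanted actions.

### A. Circuits as quadratic forms

A *circuit* has inputs $x_0,\dots,x_d$ and gates $g=1,\dots,G$. Gate $g$ has a rational linear form $s_g$ in the inputs and the earlier gate variables, and computes
$$
y_g=(s_g)_+,\qquad \bar y_g=(-s_g)_+. \tag{4}
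$$
Outputs are rational linear forms in the vector $x$ of all inputs and gate variables. With $x_0=1$, this format represents, with polynomial overhead, any circuit built from rational constants, sums, rational scalar multiples and maxima.

Put $\omega_i=\frac1{12}(\gamma/2)^i$ for $0\le i\le d$. Treating all coordinates of $x$ as free variables, define
$$
\Gamma(x)=\sum_{g=1}^G\theta^g\big[(y_g-\bar y_g-s_g(x))^2+2y_g\bar y_g\big],\qquad
Q(x)=\sum_{i=0}^d\omega_i^2x_i^2+\Gamma(x).
$$

**Lemma 2.** *For $\theta>0$ and $x\ge0$ we have $\Gamma(x)\ge0$, with equality exactly when (4) holds at every gate. One can compute in polynomial time a rational $\theta>0$ such that, for all real $x$,*
$$
Q(x)\ge\frac{\omega_d^2}2\sum_{i=0}^dx_i^2+\frac{\theta^G}4\sum_{g=1}^G(y_g^2+\bar y_g^2). \tag{5}
$$

*Proof:* For $x\ge0$, each bracket is nonnegative. It vanishes exactly when $y_g-\bar y_g=s_g$ and $y_g\bar y_g=0$, which is (4).

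For real $x$, the bracket equals
$$
y_g^2+\bar y_g^2-2s_g(y_g-\bar y_g)+s_g^2\ \ge\ \tfrac12(y_g^2+\bar y_g^2)-3s_g^2.
$$
Let $S\ge1$ be a rational bound for the squared Euclidean norms of the forms $s_g$, so that
$$
s_g^2\le S\Big(\sum_{i=0}^dx_i^2+\sum_{h<g}(y_h^2+\bar y_h^2)\Big).
$$
Take $\theta=\omega_d^2/(24S)$. Since $\sum_{g>h}\theta^g\le2\theta^{h+1}$,
$$
\Gamma(x)\ge\sum_h\theta^h\big(\tfrac12-6S\theta\big)(y_h^2+\bar y_h^2)-6S\theta\sum_{i=0}^dx_i^2 .
$$
As $6S\theta=\omega_d^2/4\le1/4$, this implies (5). □

### B. The sample and the dictionary

Let $f_1,\dots,f_J:[0,3]^d\to[1,2]$ be given by circuits, and let $\eta\in(0,1]$ be rational. Put
$$
F_j(u)=(1-\eta)u_d+\eta f_j(u)\in[0,3].
$$
Encode $u\in[0,3]^d$ by the inputs $x_0=1$, $x_i=u_i$ for odd $i$, and $x_i=3-u_i$ for even $i\ge2$. Use one circuit to compute all the $f_j$ from these inputs, and let $X(u)\ge0$ be the resulting vector of all its variables. Write $\hat f_j$ for the output forms, and $\hat u_d$ for $x_d$ or $3x_0-x_d$ according as $d$ is odd or even. The form $\hat F_j=(1-\eta)\hat u_d+\eta\hat f_j$ satisfies $\hat F_j(X(u))=F_j(u)$.

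Let $M$ be a large integer, and set
$$
n=M^2,\qquad \kappa=4\omega_1^2/M.
$$
We attach to each sample point $z$ a linear form $\ell_z(x)$ and numbers $\rho_1(z),\dots,\rho_J(z)$. Anything not specified is zero. The path consists of the strings listed below, each preceded and followed by a *blank*, that is, a point with zero form and zero numbers. Further blanks bring its length to $n$.

*Special points.* Each of the following is a one-point string.

| Point | Form $\ell_z$ | Numbers |
|---|---|---|
| peak | $x_1$ | $\rho_j=-3$ for all $j$ |
| floor | $0$ | $\rho_j=1-\kappa$ for all $j$ |
| output $o_j$, $1\le j\le J$ | $\gamma^{-1}(1+\kappa)(\hat F_j-3x_0)$ | $\rho_j=3+\kappa$, and $\rho_{j'}=0$ for $j'\ne j$ |

Each special point has $M$ *companions*. These are one-point strings whose form and numbers are those of the special point multiplied by $-1/M$. Let $E(x)$ be the sum of $\ell_z(x)^2$ over the special points.

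*Register strings.* For each sign $s=\pm1$, take $M$ copies of a string
$$
w_d,\ \dots,\ w_1,\ w,\ w_0,\ w'.
$$
The point $w_i$ has form $s(-1)^i\omega_ix_i$. At the successor of $w_i$, every $\rho_j$ equals $2s(-1)^i\omega_ic_i$, where $c_0=1$, $c_1=2$, and $c_i=3$ for $i\ge2$.

*Circuit points.* Write
$$
Q-\frac{M+1}{2M^2}E=\sum_h\mu_h^2 \tag{6}
$$
with rational linear forms $\mu_h$. For each $h$ and each sign $s$, take $M$ one-point strings with form $s\mu_h$.

We require that $M\ge100/\gamma$, that $MQ\ge2E$, and that the strings and their separating blanks fit into length $M^2$. The second condition holds for large $M$ by (5), and makes the left side of (6) positive definite. Gaussian elimination writes it as a positive rational combination of squares. A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. Hence (6) can be computed with a number of terms polynomial in $\log M$ and the bit size of the other data. The third condition thus holds once $M$ exceeds a polynomial in that size.

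For fixed $d,J,\gamma$, the whole construction takes polynomial time if $\eta$ is suitably chosen. Indeed, (5) provides an $\eta$ of polynomial bit size such that $\eta^2\hat f_j^2\le Q$ for all $j$. Using (5) again, we get $E\le cQ$ with $c$ depending only on $d,J,\gamma$. A polynomially large $M$ then meets all three conditions.

By construction,
$$
\sum_z\ell_z=0,\qquad \sum_z\rho_j(z)=0,\qquad
\sum_z\ell_z(x)^2=4M\sum_{i=0}^d\omega_i^2x_i^2+2M\Gamma(x). \tag{7}
$$
For $u\in[0,3]^d$ we have $Q(X(u))\le9\sum_i\omega_i^2\le1/12$. Together with (6) and $M\ge100/\gamma$, this gives
$$
|\ell_z(X(u))|\le\tfrac13,\qquad |\rho_j(z)|\le\tfrac16\qquad\text{at every non-special point.} \tag{8}
$$
At the output points, $\ell_z(X(u))\le0$.

Write $\ell(x)$ for the function $z\mapsto\ell_z(x)$, and put $\phi_u=\ell(X(u))$. The dictionary consists of the constant $1$ and the functions $1+\zeta\ell(\mathbf e_k)$, where $\mathbf e_k$ runs through the coordinate vectors. We take a rational $\zeta>0$ so small that every feature is within
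$$
\delta=(1-\gamma)^2/10
$$
of $1$. The features are positive, and they are linearly independent by (5) and (7). Their cone is
$$
\mathcal K=\{t+\ell(x):\ x\ge0,\ |x|_1\le\zeta t\}.
$$
Finally, choose a rational $r\ge100/(1-\gamma)$ such that $|X(u)|_1\le\zeta(r-1)$ on $[0,3]^d$.

Both $\zeta$ and $r$ can be chosen with polynomial bit size. They can also be chosen independently of $M$, because $\mu_h^2\le Q$ and the other forms have coefficients bounded uniformly in $M$.

### C. One step of the scheme

**Lemma 3.** *Let $C=t+\ell(x)\in\mathcal K$ and $0\le e\le n/4$. Put*
$$
V=r+\rho_j+\gamma C+e\mathbf 1_{o_j},\qquad \beta=\max V-\langle V\rangle .
$$
*Then $\mathcal TV=t'+\phi_{u'}$ for some $u'\in[0,3]^d$, with*
$$
u'_1=2-\frac{(2-\beta)_+}{1+\kappa},\qquad t'=r+\gamma t+\frac en-\kappa(2-u'_1). \tag{9}
$$
*For $i\ge2$, the $i$th input encoding $u'$ is $(3-x_{i-1})_+$. If $x=X(u)$ with $u\in[0,3]^d$, then $u'_i=u_{i-1}$ for $i\ge2$, and*
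$$
\beta=\max\{1-\kappa,\ (1+\kappa)F_j(u)-2\kappa+e\}-e/n. \tag{10}
$$

*Proof:* By (7), $\langle V\rangle=r+\gamma t+e/n$. The floor point gives $\beta\ge1-\kappa-e/n\ge1/2$.

Consider a candidate fit $t'+\ell(x')$. In the sum $\sum_z\ell_z(x')V(z^+)$, we may replace $V$ by $V-r-\gamma t$, which vanishes at blanks. The only points with a nonzero form and a successor that is not a blank are the $w_i$. Using $\gamma\omega_{i-1}=2\omega_i$, we obtain
$$
\sum_z\ell_z(x')V(z^+)=4M\sum_{i=0}^d\omega_i^2\,\bar x_ix_i',
$$
where $\bar x_0=1$, $\bar x_1=2$, and $\bar x_i=3-x_{i-1}$ for $i\ge2$. By (7), the sum of squared errors equals, up to an additive constant,
$$
n(t'-\langle V\rangle)^2+4M\sum_{i=0}^d\omega_i^2(x'_i-\bar x_i)^2+2M\Gamma(x'). \tag{11}
$$

We first minimize (11) subject only to $x'\ge0$ and the constraint at the peak, $t'+x'_1\le\max V$. The gate variables occur only in $\Gamma$. By Lemma 2, they take their correct values and $\Gamma$ vanishes, whatever the inputs. It follows that $x'_i=(\bar x_i)_+$ for $i\ne1$. The remaining problem is to minimize
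$$
(t'-\langle V\rangle)^2+\kappa(x_1'-2)^2\quad\text{subject to}\quad (t'-\langle V\rangle)+x_1'\le\beta,\quad x_1'\ge0 .
$$
Its solution is (9), with $x_1'=u_1'\in[1/2,2]$.

This minimizer satisfies the omitted constraints. It lies in $\mathcal K$ because $t'\ge r-1$. By (8) and the signs at the floor and the outputs, it attains its maximum at the peak. Hence it equals $\mathcal TV$.

If $x=X(u)$, then $x_i'=3-x_{i-1}$ for $i\ge2$, which means $u_i'=u_{i-1}$. Moreover, $V-r-\gamma t$ is at most $1/2$ except possibly at the floor and at $o_j$. Its values at these two points are the two terms of the maximum in (10). □

Write $[v]$ for the point of $[1,2]$ nearest to $v$. When $e=0$, the floor gives $\beta\ge1-\kappa$, so $u'_1\in[1,2]$ for every $C\in\mathcal K$. For $C=t+\phi_u$, the lemma gives the register update
$$
u'=\big([F_j(u)],u_1,\dots,u_{d-1}\big). \tag{12}
$$

**Lemma 4.** *Use this sample and dictionary, with rewards in $[0,r+4]$. Let $P_0\subset P$ be nonempty. Suppose that each level of $P_0$ has a* main action *which leads to $P_0$ and has reward $r+\rho_j$ for some $j$. If $C$ is a $1$-solution, then at every $(p,z)\in P_0\times\Xi$ the main action is strictly better in (2) than any action whose reward at $(p,z)$ is zero.*

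*Proof:* For $V\ge0$, we have $\max\mathcal TV\ge\langle V\rangle$. This is clear if $\max\mathcal TV=\max V$. Otherwise a small positive constant can be added to the fit, and optimality gives $\langle\mathcal TV\rangle\ge\langle V\rangle$. Every $g\in\mathcal K$ satisfies $\min g\ge(1-2\delta)\max g$, so
$$
\min\mathcal TV\ge(1-2\delta)\langle V\rangle .
$$
Let $m_-$ be the minimum of $C$ over $P_0\times\Xi$, and $m_+$ its maximum over $P\times\Xi$. Then
$$
m_-\ge(1-2\delta)(r+\gamma m_-)-1,\qquad m_+\le r+5+\gamma m_+ .
$$
The second inequality implies $r+\gamma m_-\le(r+5)/(1-\gamma)$. Therefore
$$
m_+-m_-\le\frac6{1-\gamma}+\frac{r+5}5\le\frac r2 .
$$
The main action yields at least $r-3+\gamma m_->\gamma m_+$. □

### D. The reduction

*Proof of Theorem 2:* Mehta [12] proved that it is PPAD-hard to find an exact fixed point of a self-map of the unit square given by a circuit with rational constants, sums, rational scalar multiples and maxima. By translating and adding constant coordinates, the same holds for circuit maps $f:[1,2]^d\to[1,2]^d$, for any fixed $d\ge2$. We extend $f$ to $[0,3]^d$ by applying $[\,\cdot\,]$ to its arguments.

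It suffices to find $b\in[1,2]^d$ with $|f(b)-b|_\infty\le\varepsilon_*$, for a suitable $\varepsilon_*$ of polynomial bit size. To see this, as in [5], fix the branch of each gate as at $b$, and minimize the residual over the resulting polytope. This is a linear program of polynomial size. Its value is either zero or bounded below by a positive number of polynomial bit size, and we take $\varepsilon_*$ smaller than that number.

Since two levels communicate, there is a cycle of distinct levels $p_1\to\dots\to p_d\to p_1$ with $d\ge2$. Read indices modulo $d$, and define $f_i$ by
$$
f_i(b_{i+1},\dots,b_{i+d})=f(b)_i .
$$
Carry out the polynomial-time construction with $J=d$. Give one action leading from $p_i$ to $p_{i+1}$ the reward $r+\rho_i$, and let all other rewards be zero.

Let $C$ be an $\varepsilon$-solution, and put $C'=\Phi C$ and $C''=\Phi C'$. Take $\varepsilon\le1$ so small that $\varepsilon'=2\sqrt{n\bar V\varepsilon}\le1$. By (3), $\|C''-C'\|_\infty\le\varepsilon'$, so Lemma 4 applies to both $C$ and $C'$. Lemma 3 now gives
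$$
C'_{p_i}=t_i+\phi_{u^i},\qquad C''_{p_i}=t_i'+\phi_{v^i},\qquad
v^i=\big([F_i(u^{i+1})],u^{i+1}_1,\dots,u^{i+1}_{d-1}\big).
$$
Put $b_i=u^i_1\in[1,2]$. These numbers are computable from $C$ in polynomial time.

Comparing values at register points with values at blanks gives $|u^i-v^i|_\infty\le\xi$, where $\xi=2\varepsilon'/\omega_d$. Applying this along the register, we find that $u^{i+1}$ is within $d\xi$ of $(b_{i+1},\dots,b_{i+d})$. At the latter point, $F_i$ equals $(1-\eta)b_i+\eta f(b)_i$, which lies in $[1,2]$. If $\Lambda$ is a common Lipschitz constant of the $F_i$ for the supremum norm, it follows that
$$
\eta\,|f(b)-b|_\infty\le(1+d\Lambda)\xi .
$$
The constants $\Lambda$, $\eta$ and $\bar V$ have polynomial bit size. Hence an $\varepsilon$ of polynomial bit size ensures $|f(b)-b|_\infty\le\varepsilon_*$. Membership in PPAD was shown in Theorem 1. □

**Remark.** Theorem 2 includes two levels which alternate under a single action. In that case, removing the two maximum constraints turns a PPAD-complete equation into a $\gamma$-contraction.

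## V. FIXED ACCURACY AND VALUE ITERATION

The preceding reduction uses an exponentially small $\varepsilon$. This is unnecessary if the number of levels may grow.

**Theorem 3.** *For every rational $\gamma\in(0,1)$ there are a closed sample path, a dictionary, a set of six reward functions and an $\varepsilon_0>0$ for which the following problem is PPAD-complete. Given a transition rule with two actions, and one of the six rewards for each level and action, find an $\varepsilon_0$-solution.*

*Proof:* We use the problem PURE-CIRCUIT with NAND and PURIFY gates, which is PPAD-complete [4, Corollary 2.2]. Each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

- A NAND gate outputs $0$ if both inputs are $1$, and outputs $1$ if some input is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

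Apply the construction with $d=1$, $\eta=1$ and $J=3$. Let $f_1$ equal $1$ on $[0,1.2]$ and $2$ on $[1.4,3]$. Let $f_2$ equal $1$ on $[0,1.6]$ and $2$ on $[1.8,3]$. Both are affine in between, and $f_3=3-f_1$.

The levels are the nodes. The two outputs of a PURIFY gate have types $j=1$ and $j=2$, and the output of a NAND gate has type $j=3$. For a level $p$ of type $j$, let $q,q'$ be the inputs of its gate, with $q'=q$ for PURIFY. The main action leads to $q$ with reward $r+\rho_j$. The other action leads to $q'$ with reward $(r+\rho_j)\mathbf 1_{o_j}$.

Take $\bar V=(r+5)/(1-\gamma)$, which does not depend on $M$. By Lemma 4, every $1$-solution $C$ satisfies
$$
(BC)_p=r+\rho_j+\gamma C_q+e\mathbf 1_{o_j},\qquad e=\gamma\big(C_{q'}(o_j)-C_q(o_j)\big)_+\le\bar V .
$$
Thus Lemma 3 applies when $M$ is large.

Let $C$ be an $\varepsilon_0$-solution, where $\varepsilon'=2\sqrt{n\bar V\varepsilon_0}\le1$. As before,
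$$
(\Phi C)_p=t_p+\phi_{u_p},\qquad (\Phi^2C)_p=t_p'+\phi_{u_p'} .
$$
The values at a blank and at the peak give $|t_p-t_p'|\le\varepsilon'$ and $|u_p-u_p'|\le2\varepsilon'$. By (9), $|t_p'-r-\gamma t_q|\le\bar V/n+2\kappa$. Taking the maximum over levels, we obtain
$$
\Big|t_p-\frac r{1-\gamma}\Big|\le\xi:=\frac{\varepsilon'+\bar V/n+2\kappa}{1-\gamma}.
$$
In the step from $\Phi C$ to $\Phi^2C$,
$$
e=\Big(\gamma(t_{q'}-t_q)+(1+\kappa)\big(f_j(u_{q'})-f_j(u_q)\big)\Big)_+ .
$$
Put $v=\max\{f_j(u_q),f_j(u_{q'})\}\in[1,2]$. By (10), $\beta$ is within $2\xi+\bar V/n\le3\xi$ of $(1+\kappa)v-2\kappa$. Then (9) yields
$$
|u_p-v|\le3\xi+2\varepsilon'.
$$
Choose first $M$ and then $\varepsilon_0$ so that the right side is at most $1/10$. These choices depend only on $\gamma$.

Assign to node $p$ the value $0$ if $u_p\le1.1$, the value $1$ if $u_p\ge1.9$, and $\bot$ otherwise. The definition of $f_3$ gives the NAND rule. Both $f_1$ and $f_2$ reproduce inputs in $\{0,1\}$, and every $u$ satisfies $f_1(u)=2$ or $f_2(u)=1$. This gives the PURIFY rule. Membership in PPAD follows from Theorem 1. □

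With one level, Theorem 1 finds an $\varepsilon$-solution in polynomial time. The value iteration is much less well behaved.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. It is undecidable whether $\Phi^i(0)$ converges, given rational data as in Section II with one level and one action.*

*Proof:* Halting is undecidable for two-counter machines started with empty counters [13]. Number the states $0,\dots,N-1$, with initial state $0$. Each non-halting state addresses one counter and tests it for zero. According to the result, it changes that counter by at most one, keeping it nonnegative, and selects the next state. After inserting idle states, we may assume that the two counters are addressed alternately. Consecutive states of a run that does not halt are then distinct.

Put
$$
\chi(q,c)=1+\frac{2q+2^{-c}}{2N},\qquad I_q=\big[1+q/N,\ \chi(q,0)\big].
$$
The intervals $I_q$ are disjoint subsets of $[1,2)$. Represent a configuration by
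$$
(u_1,u_2)=\big(\chi(q,c'),\chi(q',c)\big),
$$
where $q$ is the current state, $c$ is the counter it addresses, $c'$ is the other counter, and $q'$ is any state. One machine step is then $u\mapsto(f(u),u_1)$, where $f(u)=\chi(q_{\rm new},c_{\rm new})$.

This prescription is affine on each of the boxes
$$
I_q\times\{\chi(q',0)\},\qquad I_q\times\big[1+q'/N,\ \chi(q',1)\big].
$$
For a halting state $q$, prescribe $f=\chi(q,0)$ on these boxes. Also prescribe $f=\chi(0,0)$ at the points $(2,0)$ and $(\chi(0,0),2)$.

We now have rational affine functions $A_D$ on finitely many disjoint closed boxes $D$. For a sufficiently large computable $\Lambda$, the circuit
$$
f(u)=\Big[\max_D\big(A_D(u)-\Lambda\operatorname{dist}_\infty(u,D)\big)\Big]
$$
takes the prescribed value at every configuration and at the two extra points.

Apply the construction with $d=2$, $J=1$, $\eta=1$ and reward $r+\rho_1$. For $C=0$, Lemma 3 gives $\beta=3+\kappa$ and $u'=(2,0)$. By (12), the register holds the initial configuration two steps later, and then follows the machine.

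If the machine halts, the register is eventually constant and $t$ converges by (9), so $\Phi^i(0)$ converges. Otherwise, successive values of $u_1$ lie in distinct intervals $I_q$. Since $u_1$ is the difference between the values of the iterate at the peak and at a blank, $\Phi^i(0)$ does not converge. □

## VI. AN ILLUSTRATION WITH TWO FEATURES

Failure of convergence requires neither a large dictionary nor a designed sample.

**Theorem 5.** *Let $\gamma\in(0,1)$. Take one level, one action, the reward $R(z)=1-z$, and an environment $(Z_t)$ of independent uniform variables on $[-1,1]$. There are two strictly positive convex features such that, almost surely, for all sufficiently large $n$, the iteration $\Phi^i(0)$ on the closed path $Z_1,\dots,Z_n$ does not converge.*

*Proof:* Choose an integer $N$ so large that
$$
\nu:=\frac{\gamma^{N+1}}{1-\gamma^{N+1}}\le\frac\gamma{20}.
$$
Put $H=1+(1-\gamma)(1+\nu)$, $h=H-\frac12$ and $D=H^2+12h^2$. For large $K$, use the features
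$$
\psi_1(z)=\max\{1,\ H-K(1-z)\},\qquad
\psi_2(z)=\max\{1-z/2,\ 1+8/\gamma-K(1+z)\}.
$$
Write $C=(m-y)\psi_1+y\psi_2$, where $0\le y\le m$.

Convex functions attain their maxima over the sample at its smallest or largest point, and these points tend to $-1$ and $1$ almost surely. Let $n\to\infty$, using the law of large numbers, and then let $K\to\infty$. The regression problem becomes
$$
\min\ (m'-1-\gamma m)^2+\frac{y'^2}{12}
\quad\text{subject to}\quad
0\le y'\le m',\quad Hm'-hy'\le b,\quad m'+\frac{8y'}\gamma\le b, \tag{13}
$$
where $b=\max\{2+\gamma m+8y,\ \gamma(Hm-hy)\}$. Denote its solution by $\Phi_*(m,y)$. The objective is strictly convex and the constraints admit a strictly feasible point. The solution therefore depends continuously on the data, and the iteration maps converge locally uniformly in both limits.

Suppose that $m\le1/(1-\gamma)$. Then $b=2+\gamma m+8y$. Put
$$
\sigma=(H-1)(1+\gamma m)-1\le\nu,\qquad o=(\sigma-8y)_+ .
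$$
Minimizing in (13) under the single constraint $Hm'-hy'\le b$ gives
$$
m'=1+\gamma m-\frac{H}{D}\,o,\qquad y'=\frac{12h}D\,o .
$$
Since $1/2\le h\le2$ and $H\le2h$, we have $D\ge4H^2$ and $3/8\le12h/D\le2$. Thus $y'\le\gamma/10$ and $1-\nu/4\le m'\le1+\gamma m$. The other constraints therefore hold, and again $m'\le1/(1-\gamma)$.

Along the orbit of zero, substitution yields
$$
\sigma_{i+1}=(1-\gamma)\nu+\gamma\sigma_i-c\,o_i,\qquad o_{i+1}=(\sigma_{i+1}-c'o_i)_+,
$$
where $c=\gamma(H-1)H/D\in(0,\gamma/4]$ and $c'=96h/D\ge3$.

For $i\le N$, we have $\sigma_i=\nu-(1+\nu)\gamma^{i+1}\le0$ and $o_i=0$. In particular, $\sigma_N=0$. Since $o_i\le(\sigma_i)_+$, induction gives $\sigma_i\ge(1-\gamma)\nu$ for $i>N$, and hence $\sigma_{i+1}\le2\sigma_i$ for these $i$. From step $N+1$ onward, $o_i$ thus alternates between $\sigma_i>0$ and $0$. Over two steps, $\sigma$ evolves by an affine map of slope $\gamma(\gamma-c)\in(0,1)$. The orbit therefore tends to a cycle of period two, on which $y$ is alternately zero and positive.

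On this cycle, $m<1/(1-\gamma)$ and $\sigma-8y\ne0$. Near its point with $y=0$, the map $\Phi_*^2$ is consequently affine, with eigenvalues $0$ and $\gamma(\gamma-c)$. That point has a compact neighborhood $U$, relative to $\{0\le y\le m\}$, such that
$$
\Phi_*^2(U)\subset\operatorname{int}U,\qquad \Phi_*(U)\cap U=\emptyset,\qquad \Phi_*^{i}(0)\in\operatorname{int}U\ \text{ for some }i .
$$
These three properties persist under sufficiently small locally uniform perturbations. They force the orbit of zero to alternate eventually between two disjoint compact sets. Fixing $K$ large and then taking $n$ large completes the proof. □

On the same samples and with the same cone, the iteration without the maximum constraint converges geometrically, by the first remark of Section II.

## VII. CONCLUSION

The maximum constraint of [2] keeps the iterates bounded and guarantees a fixed point, but it can destroy a contraction that would otherwise be present. On closed sample paths, it can be handled by bisection when no two levels communicate. For every other transition rule, computing a solution to an accuracy specified in binary is PPAD-complete, however small the rational discount factor. These are worst-case results about the non-adaptive dictionaries of Theorem 3 of [2]. They leave open the behavior of the adaptive feature selection used in the experiments of that paper.

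## References

[1] D. P. Bertsekas. Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control*, 56, 2011.

[2] R. Carmona and J. Hinz. Least squares Monte Carlo approach to convex control problems. Preprint.

[3] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105, 2000.

[4] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *Proceedings of FOCS*, 2022. arXiv:2209.15149.

[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39, 2010.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *Proceedings of STOC*, 2024.

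[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

[8] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[9] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

[10] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

[11] H.-D. Lim and D. Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.

[12] R. Mehta. Constant rank bimatrix games are PPAD-hard. *Proceedings of STOC*, 2014.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

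[14] M. Petrik and S. Zilberstein. Global optimization for value function approximation. arXiv:1006.2743, 2010.

[15] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[16] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.
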